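\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Barrier Surface in the Same Speed Football Differential Game on Nonconvex and Curved Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a rectangular football field, the pursuers win exactly when the evader cannot beat all of them in a race to some point of the goal line. This paper asks on which other fields this rule gives the Barrier surface. Travel times are symmetric and the goal line is a shortest path on the boundary. For players of the same speed, the rule is proved exact, for any number of pursuers and any capture radii, whenever shortest paths to the goal line can be chosen continuously. This covers every simple polygon, under every norm. In two classes of fields, exactness for all capture radii is characterized. Among polygons with obstacles, it holds if and only if no obstacle is visible from the goal line. Among smooth convex Riemannian fields, it holds if and only if shortest paths from interior points to the open goal line are unique. For faster pursuers the rule does not extend: for every speed ratio it fails in a hexagon.
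\end{abstract}

\section{Introduction} \label{sec:intro}
The simplest way to predict the winner of a pursuit-evasion conflict is to compare arrival times. An evader that can reach some goal point ahead of every pursuer wins by running there. The converse is a statement about closed-loop play, and it is much less clear: a pursuer that can win each of two races may be unable to keep both options open while the evader feints. When the converse holds, the game of kind is solved by travel times alone, however many pursuers take part.

For a convex goal in an unobstructed Euclidean region, and pursuers at least as fast as the evader, the converse is given by Isaacs' geometric method \cite{Isaacs65}; see \cite{YanShi19,Fu23} and the recent treatment with capture radii in \cite{Ivanov26}. For the football game on a rectangular field, Garcia, Casbeer, and Pachter \cite{Garcia20} obtained the Barrier surface in closed form, both for same speed players and for faster pursuers. In the first case its cross-section consists of three circular arcs centered on the goal line. These results use the fact that dominance regions are convex, which is lost when the sidelines have corners or the speed depends on position or heading.

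Less is known for such fields. Dominance regions among obstacles were constructed in \cite{Oyler16}, and open-loop bounds on general terrain in \cite{Zhou12}. Huang et al.\ \cite{Huang25} showed that an obstacle can prevent a faster pursuer from confining the evader to its dominance region, and gave a sufficient condition for confinement near a single corner. Yan et al.\ \cite{Yan24} gave sufficient winning conditions for faster pursuers among polygonal obstacles. The closest work for same speed players is the path defense method of Chen, Zhou, and Tomlin \cite{Chen17}, a continuous relative of shortest path guarding on graphs \cite{Aigner84}. It decides the game for one pursuer that starts on the guarded path. From other positions the pursuer first runs to the path in open loop, which gives a conservative winning set. Capture without a goal in nonpositively curved domains is studied in \cite{Alexander09}.

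In this paper we ask how much of the geometry of the field the two Barrier surfaces of \cite{Garcia20} need, and find that the two cases behave differently. Throughout, travel times are symmetric and the goal line is a shortest path on the boundary of the field. We obtain the following results.
1) For same speed players, the comparison of arrival times solves the game from every initial state, provided shortest paths to the goal line can be chosen continuously. The number of pursuers and their capture radii are arbitrary. With unique shortest paths and point capture, the three circles of \cite{Garcia20} become at most $N+1$ travel time circles for $N$ pursuers.
2) Among polygons with obstacles, and among smooth convex Riemannian fields, we determine exactly when the same speed solution is valid for all capture radii.
3) For each speed ratio, there is a hexagon on which a faster pursuer can win every race to the goal line and still lose the game.

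Two classical ideas replace convexity. The first is Euclid's Proposition I.21, which says that a triangle inside another with the same base has the smaller perimeter. The second is the one-dimensional case of Fan's minimax inequality \cite{Fan72}. Using an open-loop quantity to steer closed-loop play goes back to the programmed constructions of Krasovskii and Subbotin \cite{Krasovskii88}.

Section \ref{sec:Problem} defines the game. Section \ref{sec:ss} solves it for same speed players, and Section \ref{sec:obs} gives the two characterizations. Faster pursuers are treated in Section \ref{sec:FP}, and Section \ref{sec:concl} concludes.

\section{The Football Game on a General Field} \label{sec:Problem}

A \textit{field} is a closed set $\Omega\subset\mathbb{R}^2$ with a metric $d$, the evader's travel time. We assume that $d$ induces the usual topology, that closed balls are compact, and that any two points $p,q$ are joined by a \textit{shortest path}, that is, a curve of length $d(p,q)$. The goal line is $G=[0,\bar{x}]\times\{0\}\subset\Omega$. Its points are identified with their abscissas, and $G^\circ$ denotes $G$ without its endpoints. We assume that $\Omega$ coincides with the half-plane $y\geq 0$ near each point of $G^\circ$, and that $G$ is a shortest path.

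The evader $E$ and the pursuers $P_1,\dots,P_N$ move in $\Omega$ subject to
\begin{align}
 d(E(t),E(t'))&\leq |t-t'|, \nonumber\\
 d(P_i(t),P_i(t'))&\leq |t-t'|/\gamma_i,
\end{align}
where $\gamma_i\in(0,1]$ are the speed ratios. The state is $\textbf{x}=(E,P_1,\dots,P_N)$. Pursuer $P_i$ captures the evader when $d(P_i,E)\leq r_i$, where $r_i\geq0$. Thus capture radii are measured within the field, and $r_i=0$ is point capture. The evader wins if it reaches $G$ without being captured up to and including that moment. Otherwise the pursuers win.

The pursuers use non-anticipative strategies: their trajectories up to time $t$ depend only on the evader's trajectory up to time $t$. Let $\mathcal{R}_p$ be the set of states from which they have a winning strategy, and let $\mathcal{R}_e$ be its complement. The Barrier surface is the common boundary of these sets. Define
\begin{align}
 B(\textbf{x})=\max_{g\in G}\min_{i}\big[\gamma_i\big(d(P_i,g)-r_i\big)-d(E,g)\big]. \label{eq:B}
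\end{align}
If $B(\textbf{x})>0$, the evader wins by following a shortest path to a maximizer $g$. Indeed, capture by $P_i$ at time $t\leq d(E,g)$ would imply, for the initial positions,
\begin{align*}
 d(P_i,g)\leq \frac{t}{\gamma_i}+r_i+d(E,g)-t\leq r_i+\frac{d(E,g)}{\gamma_i}.
\end{align*}
We say that $B$ is \textit{exact} if $\mathcal{R}_p=\{\textbf{x}\,|\,B(\textbf{x})\leq0\}$.

A field is \textit{regular} if there are a dense set $D\subset\Omega$ containing $G^\circ$ and a continuous map
\begin{align*}
 \sigma:D\times(G\cap D)\times[0,\infty)\to D
\end{align*}
such that $t\mapsto\sigma(p,g,t)$ follows a shortest path from $p$ to $g$ at unit speed and then rests at $g$. A field has \textit{unique paths} if each point of $\Omega$ has exactly one shortest path to each point of $G$. Such a field is regular with $D=\Omega$, by the Arzel\`a-Ascoli theorem. The following fields are regular.
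\begin{itemize}
\item The half-strip of \cite{Garcia20}, and every simple polygon with $G$ as an edge, with Euclidean path length. These have unique paths \cite{Lee84}.
\item The same polygons with length measured in any norm, which models speed that depends on heading. The Euclidean shortest paths remain shortest \cite{Hershberger94} and define $\sigma$.
\item Smooth Jordan domains with a smooth positive speed $v(x,y)$ such that $\Delta\log v\leq0$, provided $G$ is a shortest path. The curvature $v^2\Delta\log v$ is nonpositive, so paths are unique \cite{Alexander93}. Any log-concave speed $v=v(x)$ qualifies.
\end{itemize}

\section{Same Speed Players} \label{sec:ss}

\begin{theorem} \label{th:ss}
Consider the football game on a regular field with $N\geq1$ pursuers, $\gamma_1=\dots=\gamma_N=1$, and arbitrary radii $r_i\geq0$. The pursuers win if and only if
\begin{align}
 \min_i\big[d(P_i,g)-r_i\big]\leq d(E,g)\quad\text{for all } g\in G. \label{eq:race}
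\end{align}
That is, $B$ is exact. When the pursuers win, at most two of them are needed.
\end{theorem}

The proof uses three lemmas. For $p,e\in\Omega$ write
\begin{align*}
 h(z)=d(p,z)-d(e,z).
\end{align*}
A \textit{valley} of $h$ is a triple $a<g<b$ in $G$ such that $h(g)<\min\{h(a),h(b)\}$.

\begin{lemma} \label{lem:valley}
On a regular field, every valley satisfies $h(a)+h(b)\leq0$. If the field has unique paths and a valley exists, then the inequality is strict and $p\in\operatorname{int}\Omega\cup G^\circ$.
\end{lemma}

\textit{Proof}. Being a valley is an open condition on $(p,e,a,b)$, and $h(a)+h(b)\leq0$ is a closed one. We may therefore assume $p,e,a,b\in D$. Call the paths $\sigma(e,a,\cdot)$ and $\sigma(e,b,\cdot)$ the \textit{sides}. Together with $[a,b]$ they form a closed curve $\Gamma\subset D$. The homotopy $\sigma(\cdot,a,t)$ contracts $\Gamma$ to $a$ within $\Omega$. In particular, $\Gamma$ has winding number zero about every point outside $\Omega$.

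By the triangle inequality, $h$ is nonincreasing along shortest paths from $e$ and nondecreasing along shortest paths from $p$. Hence $h>h(g)$ on the sides, while $h\leq h(g)$ on a shortest path from $p$ to $g$. That path, including $p$ and $g$, misses both sides.

We claim that
\begin{align}
 p=\sigma(z,a,t)\quad\text{for some } z\in\Gamma,\ t\geq0. \label{eq:sweep}
\end{align}
This is trivial if $p\in(a,b)$. Otherwise $p\notin\Gamma$. Let $g'\in(a,b)$ be the first point where the path from $p$ to $g$ meets $\Gamma$. In a small disc about $g'$, the curve $\Gamma$ is a diameter traversed once, and the open lower half-disc lies outside $\Omega$. The winding number is thus $\pm1$ in the open upper half-disc. The path from $p$ enters that half-disc before meeting $\Gamma$, so the winding number about $p$ is also $\pm1$. The contraction of $\Gamma$ must then pass through $p$, which proves \eqref{eq:sweep}.

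Let $S(q)=d(q,a)+d(q,b)$. This function is nonincreasing along shortest paths to $a$ or to $b$. Since $G$ is a shortest path, $S$ takes its minimum value $d(a,b)$ on $[a,b]$. Therefore
\begin{align}
 S(p)\leq S(z)\leq S(e), \label{eq:euclid}
\end{align}
and $h(a)+h(b)=S(p)-S(e)\leq0$.

Now assume unique paths, so that $D=\Omega$ and no approximation is made. Either $p\in(a,b)$, or the winding number is nonzero near $p$ and so $p\in\operatorname{int}\Omega$. Suppose equality holds throughout \eqref{eq:euclid}. If $z\in[a,b]$, then $S(e)=d(a,b)$, so the sides form a shortest path from $a$ to $b$. This path must be $[a,b]$, which puts $g$ on a side. If $z$ is on the side ending at $a$, then so is $p$. If $z$ is on the other side, then $S(z)=S(e)$ gives $d(z,a)=d(z,e)+d(e,a)$. The shortest path from $z$ to $a$ then runs along the sides, and again $p$ is on a side. Each case is a contradiction. \ $\square$

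The rest of the proof of Theorem \ref{th:ss} uses only two properties of the field.
\begin{itemize}
\item[(A)] For all $p,e\in\Omega$, every valley satisfies $h(a)+h(b)\leq0$.
\item[(B)] For each $p$ in a dense set, shortest paths $\sigma(p,g,\cdot)$ can be chosen continuously in $g\in G^\circ$.
\end{itemize}
Property (A) implies that, for all $p,e$ and all $c\geq0$,
\begin{align}
 \{g\in G\,|\,d(p,g)-d(e,g)>c\}\ \text{ is an interval}. \label{eq:interval}
\end{align}
Indeed, a gap would give a valley with $h(a)+h(b)>2c$.

For a nonempty compact interval $J\subset G$, define the pursuer's lag
\begin{align*}
 \varphi_J(p,e)=\max_{g\in J}\big[d(p,g)-d(e,g)\big].
\end{align*}
It is $1$-Lipschitz in each of $p$ and $e$. The next lemma says that a positive lag can be reduced at full speed, as if $J$ were a single point.

\begin{lemma} \label{lem:descent}
Assume (A) and (B), and let $c,\delta\geq0$. If $\varphi_J(p,e)\leq c+\delta$, then there is a point $q$ with $d(p,q)\leq\delta$ and $\varphi_J(q,e)\leq c$.
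\end{lemma}

\textit{Proof}. First let $J\subset G^\circ$ and let $p$ be as in (B). For $g\in J$ put $q(g)=\sigma(p,g,\delta)$ and
\begin{align*}
 U(g)=\{s\in J\,|\,d(q(g),s)-d(e,s)>c\}.
\end{align*}
We have
\begin{align*}
 d(q(g),g)=\max\{d(p,g)-\delta,0\}\leq d(e,g)+c,
\end{align*}
so $g\notin U(g)$. Let $J_+$ be the set of $g\in J$ for which $U(g)$ has a point to the right of $g$, and define $J_-$ likewise on the left. Both sets are open in $J$ by continuity of $q$, and they are disjoint by \eqref{eq:interval}. If every $U(g)$ were nonempty, they would cover $J$, with the left endpoint in $J_+$ and the right endpoint in $J_-$. This is impossible because $J$ is connected. Hence some $U(g)$ is empty, and $q=q(g)$ is the required point.

In general, take $p_n\to p$ as in (B) and compact intervals $J_n\subset G^\circ$ whose endpoints converge to those of $J$. There are $c_n\geq c$ with $c_n\to c$ and $\varphi_{J_n}(p_n,e)\leq c_n+\delta$. Any limit point of the resulting points $q_n$ has the required properties. \ $\square$

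The last lemma allows a faster pursuer, for use in Section \ref{sec:FP}.

\begin{lemma} \label{lem:strategy}
Assume (A) and (B). Let a pursuer $P$ have maximum speed $\nu\geq1$, and let $r,t_0\geq0$. If initially $\varphi_J(P,E)\leq r+(\nu-1)t_0$, then $P$ has a non-anticipative strategy that ensures $\varphi_J(P(t),E(t))\leq r$ for all $t\geq t_0$.
\end{lemma}

\textit{Proof}. Put $c(t)=r+(\nu-1)\max\{t_0-t,0\}$ and fix a sampling period $\delta>0$. We maintain
\begin{align}
 \varphi_J(P(k\delta),E(k\delta))\leq c(k\delta)+\delta, \label{eq:inv}
\end{align}
which holds for $k=0$. The right side is at most $c(k\delta+\delta)+\nu\delta$. By Lemma \ref{lem:descent}, during the next period $P$ can move to a point $q$ with $\varphi_J(q,E(k\delta))\leq c(k\delta+\delta)$. The evader moves by at most $\delta$, so \eqref{eq:inv} holds for $k+1$. Fixing a choice of $q$ for each $k$ and each pair of positions defines a non-anticipative strategy $P^\delta$. At all times it satisfies
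\begin{align}
 \varphi_J(P^\delta(t),E(t))\leq c(t)+(2\nu+1)\delta. \label{eq:sampled}
\end{align}

Fix a free ultrafilter on $\mathbb{N}$. For every evader trajectory and every $t$, let $P(t)$ be the limit of $P^{1/n}(t)$ along this ultrafilter. The limit exists because balls are compact. The curve $P$ is $\nu$-Lipschitz and satisfies $\varphi_J(P(t),E(t))\leq c(t)$. If two evader trajectories agree up to time $t$, then so do the responses $P^{1/n}$ for every $n$, and hence so do their limits. \ $\square$

\textit{Proof of Theorem \ref{th:ss}}. Necessity of \eqref{eq:race} was shown in Section \ref{sec:Problem}. Assume \eqref{eq:race}. By \eqref{eq:interval}, the sets
\begin{align}
 U_i=\{g\in G\,|\,d(P_i,g)-d(E,g)>r_i\} \label{eq:Ui}
\end{align}
are relatively open intervals, and they have no common point. If some $U_i$ is empty, assign all of $G$ to $P_i$. Otherwise, Helly's theorem on the line gives two disjoint ones, say $U_i$ to the left of $U_j$. The point $x_I=\sup U_i$ belongs to neither. Assign $[0,x_I]$ to $P_j$ and $[x_I,\bar{x}]$ to $P_i$.

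On its assigned interval, each of these pursuers has lag at most its capture radius. It maintains this by Lemma \ref{lem:strategy} with $t_0=0$. If the evader arrives at $g\in G$, the pursuer $P_k$ responsible for $g$ then satisfies $d(P_k,g)\leq r_k$, so the evader is captured. \ $\square$

The reduction to two pursuers is familiar in convex Euclidean fields \cite{YanShi19}; see also \cite{Helly26}. For point capture, the geometric description in \cite{Garcia20} carries over as well.

\begin{corollary} \label{cor:ss}
Consider same speed players with point capture on a field with unique paths. Fix the pursuers' positions and let $\tau(g)=\min_i d(P_i,g)$. There are points $0=g_0<\dots<g_M=\bar{x}$, with $M\leq N$, such that on each $[g_{k-1},g_k]$ a single pursuer attains this minimum. The evader's winning positions form the union of open discs
\begin{align}
 R_e=\bigcup_{k=0}^{M}\{e\in\Omega\,|\,d(e,g_k)<\tau(g_k)\}. \label{eq:discs}
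\end{align}
\end{corollary}

\textit{Proof}. For any $p,e$, the set $\{g\in G\,|\,h(g)\geq0\}$ is an interval, since a gap would contradict the strict inequality in Lemma \ref{lem:valley}. Applied to pairs of pursuers, this shows that the $N$ sets $\{g\,|\,d(P_i,g)=\tau(g)\}$ are closed intervals. They cover $G$, which gives the points $g_k$.

If $E$ lies in one of the discs, then $B>0$. Otherwise, the pursuer nearest to $[g_{k-1},g_k]$ satisfies $d(P_i,g)\leq d(E,g)$ at both endpoints. By the same interval property, it does so throughout. Thus \eqref{eq:race} holds. \ $\square$

For the half-strip with two pursuers whose bisector meets $G^\circ$ at $x_I$, the centers are $0$, $x_I$, and $\bar{x}$, and we recover the three circles of \cite{Garcia20}. In a simple Euclidean polygon, the cross-section still consists of circular arcs. Their centers are the points $g_k$ and reflex vertices of the field.

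\textit{Remark}. The strategies $P^\delta$ use only sampled positions. If $B(\textbf{x})<0$ and all $r_i>0$, the limit is unnecessary. Apply the construction with the radii $r_i-3\delta$, for $\delta$ small enough that these are nonnegative and \eqref{eq:race} still holds. By \eqref{eq:sampled}, the sampled strategies then win.

\section{Obstacles and Uneven Terrain} \label{sec:obs}
We keep $\gamma_i=1$ and determine the limits of Theorem \ref{th:ss} in two classes of fields.

A \textit{polygonal field} is obtained from a simple polygon $\widehat\Omega$, having $G$ as an edge, by removing the interiors of finitely many obstacles. The obstacles are disjoint simple polygons in $\operatorname{int}\widehat\Omega$, and $d$ is Euclidean path length in what remains. An obstacle is \textit{visible} if it is joined to $G^\circ$ by a segment whose relative interior lies in $\operatorname{int}\Omega$.

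A \textit{smooth convex field} is a compact Jordan domain with piecewise smooth boundary, where $d$ is path length in a smooth Riemannian metric defined near $\Omega$. In this metric the boundary has nonnegative geodesic curvature and interior angles at most $\pi$. Shortest paths are then geodesics, and a shortest path that meets $\operatorname{int}\Omega$ can touch the boundary only at its endpoints.

\begin{theorem} \label{th:iff}
Consider the football game with same speed players.
\begin{itemize}
\item[a)] On a polygonal field, $B$ is exact for all $N$ and all capture radii if and only if no obstacle is visible.
\item[b)] On a smooth convex field, $B$ is exact for all $N$ and all capture radii if and only if each interior point has exactly one shortest path to each point of $G^\circ$.
\end{itemize}
If the condition in a) or b) fails, then for one pursuer and some radius $r>0$ there is a nonempty open set of states where $B<0$ and the evader wins.
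\end{theorem}

The evader will win by running to a waypoint and choosing its goal point only after it arrives there. The next lemma allows any speed ratio.

\begin{lemma} \label{lem:waypoint}
Consider one pursuer with speed ratio $\gamma$ and radius $r$, and a state $(e,p)$. Suppose there is a point $w$ such that
\begin{align}
 B(w,q)>0\quad\text{whenever } d(p,q)\leq d(e,w)/\gamma. \label{eq:way}
\end{align}
Then the evader wins from all states near $(e,p)$, for all radii near $r$.
\end{lemma}

\textit{Proof}. Condition \eqref{eq:way} is open in $(e,p,r)$, by continuity of $B$ and compactness of balls. It suffices to show that it implies a win. The evader follows a shortest path to $w$. Capture on the way would imply $d(p,w)\leq d(e,w)/\gamma+r$. Some point $q$ as in \eqref{eq:way} would then have $d(q,w)\leq r$, and so $B(w,q)\leq0$. The evader therefore reaches $w$ safely, in a state with $B>0$. \ $\square$

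For the rest of this section the field is polygonal or smooth convex. Fix $g\in G^\circ$. For $q\neq g$, let $\Theta(q)\subset[0,\pi]$ be the set of angles, measured from the positive direction of $G$, at which shortest paths to $q$ leave $g$. The map $\Theta$ has closed graph and is single-valued near $g$. With $G$ parametrized by arc length, the right and left derivatives of $s\mapsto d(q,s)$ at $g$ are, respectively,
\begin{align}
 -\cos\min\Theta(q),\qquad -\cos\max\Theta(q). \label{eq:var}
\end{align}
This is the first variation formula. It follows by writing $d(q,s)=\min_z[d(q,z)+d(z,s)]$, with $z$ on a small half-circle about $g$, and differentiating the minimum.

Call $q$ a \textit{fork} for the angle $\theta$ if $\Theta(q)$ has elements on both sides of $\theta$ but does not contain $\theta$.

\begin{lemma} \label{lem:fork}
If a fork exists, then for one same speed pursuer and some $r>0$ the evader wins on a nonempty open set of states with $B<0$.
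\end{lemma}

\textit{Proof}. Let $q$ be a fork for $\theta$. Every point $q'\neq g$ on a shortest path from $q$ to $g$ has $\Theta(q')\subset\Theta(q)$. The forks for $\theta$ among these points form a compact set, since $\Theta$ has closed graph and is single-valued near $g$. Replace $q$ by one that is nearest to $g$. Now, for every point $q'\neq q,g$ on a shortest path from $q$ to $g$,
\begin{align}
 \Theta(q')\ \text{lies strictly on one side of }\theta. \label{eq:oneside}
\end{align}

Take two shortest paths from $g$ to $q$ with angles on opposite sides of $\theta$. By \eqref{eq:oneside} they meet only at their endpoints, so they form a Jordan curve $\Lambda$. For small $\varepsilon>0$, let $e$ and $w$ be the points at distances $\varepsilon$ and $\varepsilon/2$ from $g$ in direction $\theta$.

The curve $\Lambda$ cuts a small disc about $g$ into two sectors, which lie in different components of $\mathbb{R}^2\setminus\Lambda$. One sector contains $e$. The other meets the set of points just below $G^\circ$, which is connected, is disjoint from $\Omega$, and has $G$ in its closure. Hence a shortest path from $e$ to any $s\in G$ meets $\Lambda$, say at $z$. Then
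\begin{align*}
 d(q,s)+d(e,g)&\leq d(q,z)+d(z,s)\\
 &\quad+d(e,z)+d(z,g)\\
 &=d(q,g)+d(e,s).
\end{align*}
Thus $d(q,s)-d(e,s)$ is maximal at $s=g$. With $r=d(q,g)-\varepsilon>0$ we obtain $B(e,q)=0$.

We verify \eqref{eq:way}. Let $d(q,q')\leq\varepsilon/2$ and put
\begin{align*}
 f(s)=d(q',s)-r-d(w,s).
\end{align*}
Then $f(g)\geq0$. Equality requires $q'$ to lie on a shortest path from $q$ to $g$, at distance $\varepsilon/2$ from $q$, so that \eqref{eq:oneside} applies. If $\Theta(q')$ lies above $\theta$, the right derivative of $f$ at $g$ is positive by \eqref{eq:var}. If it lies below $\theta$, the left derivative is negative. In every case $B(w,q')=\max f>0$.

By Lemma \ref{lem:waypoint}, the evader still wins near $(e,q)$ after $r$ is slightly increased. This increase makes $B$ negative near that state. \ $\square$

\textit{Proof of Theorem \ref{th:iff}}. Forks will be found as follows. Suppose $C\subset\Omega\setminus\{g\}$ is connected, and $\bigcup_{q\in C}\Theta(q)$ omits $\theta$ but has elements on both sides of it. The sets $\{\min\Theta\leq\theta\}$ and $\{\max\Theta\geq\theta\}$ are nonempty and closed in $C$, and they cover $C$. They therefore meet, and any common point is a fork.

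\textit{Necessity in a)}. Suppose an obstacle is visible from $g\in G^\circ$. After a small change of direction, a ray from $g$ at some angle $\theta$ contains no vertex and first meets the boundary at a point $z$ inside an edge of that obstacle. Shortest paths bend only at vertices, so $\theta\in\Theta(q)$ only for $q$ on the segment from $g$ to $z$. Let $C$ be the boundary of the obstacle with $z$ removed. This set is connected. Its points on either side of $z$, close to $z$, are seen directly from $g$ at angles on either side of $\theta$. Hence a fork exists and Lemma \ref{lem:fork} applies.

\textit{Sufficiency in a)}. Let $\hat d$ be path length in $\widehat\Omega$. Let $V$ be the weak visibility polygon of $G$, that is, the closure of the set of points joined to $G^\circ$ by a segment with relative interior in $\operatorname{int}\widehat\Omega$. We use its standard structure \cite{Guibas87,Ghosh07}. The polygon $V$ is obtained from $\widehat\Omega$ by cutting off finitely many pockets along chords, called windows. Each window lies on a limiting line of sight from $G$, and its end nearer to $G$ is a vertex of $\widehat\Omega$, called its base. Every shortest path in $\widehat\Omega$ from the window to $G$ passes through the base. (If the paths from an inner point of a window did not all start along the line of sight, that point would be the apex of a funnel and would lie in $\operatorname{int}V$.)

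Since no obstacle is visible, $V\subset\Omega$. Shortest paths of $\widehat\Omega$ between points of $V$ stay in $V$, so $d=\hat d$ on $V$. For $p\in V$ put $w_p=p$. For $p\in\Omega\setminus V$, let $w_p$ be the base of its pocket. Every path from a pocket to $G$ meets the window, and so in both cases
\begin{align}
 d(p,s)=d(p,w_p)+\hat d(w_p,s),\qquad s\in G. \label{eq:pocket}
\end{align}
A fixed shortest path from $p$ to $w_p$, followed by the unique shortest paths of $\widehat\Omega$, gives (B).

For (A), let $\hat h=\hat d(w_p,\cdot)-\hat d(w_e,\cdot)$. On $G$ we have $h=\hat h+d(p,w_p)-d(e,w_e)$, so a valley of $h$ is a valley of $\hat h$. Lemma \ref{lem:valley} in $\widehat\Omega$ gives $\hat h(a)+\hat h(b)<0$ and shows that $w_p$ is not a base. Thus $w_p=p$ and $h\leq\hat h$ on $G$, which proves (A). The proof of Theorem \ref{th:ss} now applies.

\textit{Necessity in b)}. Suppose two shortest paths join $g\in G^\circ$ to an interior point $p$. They are distinct geodesics, so they have angles $\theta_1<\theta_2$. Choose $\theta$ strictly between them. If $\theta\notin\Theta(p)$, then $p$ is a fork. Otherwise the geodesic with angle $\theta$ is also a shortest path to $p$. It is not shortest beyond $p$, since that would produce a shortest path with a corner at $p$. Let $C$ be a small open geodesic disc about $p$, with $p$ and the radius along this path removed. Then $C$ is connected, none of its points has angle $\theta$, and it contains points with angles $\theta_1$ and $\theta_2$. Again a fork exists.

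\textit{Sufficiency in b)}. Take $D=\operatorname{int}\Omega\cup G^\circ$. Shortest paths between points of $G^\circ$ are unique, because $G$ is a shortest path and geodesics do not branch. Thus all shortest paths from $D$ to $G^\circ$ are unique and stay in $D$. By compactness they depend continuously on their endpoints. The field is regular, and Theorem \ref{th:ss} applies. \ $\square$

\textit{Remark}. Theorem \ref{th:iff} does not assert necessity for a prescribed radius. A visible obstacle can, however, destroy exactness even for point capture. Let $\widehat\Omega$ have vertices $(0,0)$, $(2,0)$, $(202,20)$, $(-200,20)$. Let the obstacle have consecutive vertices $u_1=(-19,10)$, $(1,5)$, $u_2=(21,10)$, $w=(1,8)$, $e=(2,8)$, $(1,7)$. Choose $p=(1,y)$ with $y>10$ and $|p-u_1|=1+\sqrt{404}$.

All shortest paths from $e$ or $p$ to $G$ pass through $u_1$ or $u_2$, and both players are at distance $1+\sqrt{404}$ from each of these points. Hence $d(p,\cdot)=d(e,\cdot)$ on $G$. By running to $w$, the evader gets one unit closer to both ends of $G$. The pursuer cannot do the same, since its shortest paths to the two ends share only $p$. Lemma \ref{lem:waypoint} applies, and lowering $p$ slightly gives $B<0$.

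\section{Faster Pursuers} \label{sec:FP}
On the rectangular field, $B$ is also exact for faster pursuers \cite{Garcia20}. This fails already for simple polygons, although the error is small when the speeds are close.

\begin{theorem} \label{th:FP}
\ \begin{itemize}
\item[a)] On a regular field, let $\gamma=\min_i\gamma_i$ and let $\ell$ be the length of $G$. The pursuers win whenever $B(\textbf{x})\leq-(1-\gamma)\ell$. Hence the Barrier surface lies in the set $-(1-\gamma)\ell\leq B\leq0$.
\item[b)] For every $\gamma\in(0,1)$ there is a simple Euclidean hexagon on which, against one pursuer with speed ratio $\gamma$ and point capture, the evader wins on a nonempty open set of states with $B<0$.
\end{itemize}
\end{theorem}

\textit{Proof}. a) Let $t_0=\min_{g\in G}d(E,g)$, so that $d(E,g)\leq t_0+\ell$ on $G$. For each $g$, some pursuer satisfies
\begin{align*}
 \gamma_i\big(d(P_i,g)-r_i\big)&\leq d(E,g)-(1-\gamma_i)\ell\\
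 &\leq\gamma_i d(E,g)+(1-\gamma_i)t_0.
\end{align*}
Thus the intervals \eqref{eq:Ui}, with $r_i$ replaced by $r_i+(1/\gamma_i-1)t_0$, have no common point. Assign parts of $G$ as in the proof of Theorem \ref{th:ss}, and apply Lemma \ref{lem:strategy} with $\nu=1/\gamma_i$. The evader cannot reach $G$ before time $t_0$, and from that time on it is captured if it arrives.

b) For $0<\kappa<1$ and $\rho>1/(1-\kappa)$, put
\begin{align*}
 u&=(0,1), & w&=u+\rho(-\kappa,1),\\
 e&=w+(0,1), & p&=u+R(-1,1),
\end{align*}
where $R$ is defined by
\begin{align}
 \gamma(\sqrt2R+1)=2+\rho\sqrt{1+\kappa^2}. \label{eq:R}
\end{align}
The field is the hexagon with consecutive vertices $(0,0)$, $(2,0)$, $w$, $e$, $p$, $u$, and $G=[0,2]$. By \eqref{eq:R}, $R>\kappa\rho$, so $p$ lies to the left of $e$. The points $p$ and $u$ lie on the line $x+y=1$, while $w$ and $e$ satisfy $x+y>2$. The hexagon is therefore simple, and its shortest paths to $s\in G$ are as follows. The path from $p$ passes through $u$ for $s\leq1$ and is straight for $s\geq1$. The path from $w$ passes through $u$ for $s\leq\kappa$ and is straight for $s\geq\kappa$. The path from $e$ always passes through $w$.

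Let $F(s)=d(e,s)-\gamma d(p,s)$, so that $B(e,p)=-\min F$. Equation \eqref{eq:R} says that $F(0)=0$. We now choose $\kappa$ and $\rho$ so that also $F(2)=0$ and $F\geq0$. Define
\begin{align*}
 b_\mu(s)=\int_0^s\psi(\min\{t,\mu\})\,dt,\qquad\psi(t)=\frac{t}{\sqrt{1+t^2}}.
\end{align*}
Differentiating the lengths of the paths above shows that $F\to b_\kappa-\gamma b_1$ in $C^1[0,2]$ as $\rho\to\infty$, locally uniformly in $\kappa$. Moreover, for every $\rho$,
\begin{align}
 F(s)=(1-\gamma)\big(\sqrt{1+s^2}-1\big),\quad 0\leq s\leq\kappa. \label{eq:near0}
\end{align}

The number $b_\kappa(2)$ increases continuously and strictly from $0$ to $b_1(2)$ as $\kappa$ goes from $0$ to $1$. Let $\kappa_*\in(0,1)$ solve $b_{\kappa_*}(2)=\gamma b_1(2)$, and put $F_*=b_{\kappa_*}-\gamma b_1$. This function is positive on $(0,\kappa_*]$, concave on $[\kappa_*,2]$, and zero at $2$. Hence $F_*>0$ on $(0,2)$ and $F_*'(2)<0$.

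By the intermediate value theorem, for large $\rho$ we can choose $\kappa=\kappa(\rho)$ with $F(2)=0$ and $\kappa(\rho)\to\kappa_*$. Then $F\to F_*$ in $C^1[0,2]$. For large $\rho$ it follows that $F\geq0$: near $0$ by \eqref{eq:near0}, near $2$ because $F'<0$ there, and elsewhere by uniform convergence. Fix such a $\rho$. We then have $B(e,p)=0$.

To verify \eqref{eq:way}, suppose that $d(p,q)\leq1/\gamma$ and $B(w,q)\leq0$. For $s=0$ and for $s=2$,
\begin{align*}
 d(q,s)\leq \frac{d(w,s)}{\gamma}=\frac{d(e,s)-1}{\gamma}=d(p,s)-\frac1\gamma.
\end{align*}
So $q\neq p$ lies on the shortest paths from $p$ to both ends of $G$. These paths share only $p$, a contradiction. By Lemma \ref{lem:waypoint}, the evader wins from all states near $(e,p)$. Finally, moving the pursuer slightly from $p$ toward $u$ strictly decreases its distance to every point of $G$, which gives $B<0$. \ $\square$

\textit{Remark}. Theorem \ref{th:FP} bounds the Barrier surface for faster pursuers but does not determine it. Finding that surface in a general simple polygon is left open.

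\section{Conclusions} \label{sec:concl}
For same speed players and a goal line that is a shortest path, the football game of kind has been solved on every regular field, for any number of pursuers and any capture radii. Only the travel times from the players to the goal line are required. The solution is valid for all radii on a polygonal field precisely when no obstacle is visible from the goal line, and on a smooth convex field precisely when shortest paths from the interior to the open goal line are unique. For faster pursuers, two reflex corners are enough for the comparison of arrival times to predict the wrong winner.

\begin{thebibliography}{99}

\bibitem{Isaacs65}
R.~Isaacs, \emph{Differential Games}. New York: Wiley, 1965.

\bibitem{YanShi19}
R.~Yan, Z.~Shi, and Y.~Zhong, ``Task assignment for multiplayer reach-avoid games in convex domains via analytical barriers,'' arXiv:1904.02789, 2019.

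\bibitem{Fu23}
H.~Fu and H.~H.-T. Liu, ``Justification of the geometric solution of a target defense game with faster defenders and a convex target area using the HJI equation,'' \emph{Automatica}, vol.~149, 110811, 2023.

\bibitem{Ivanov26}
S.~Ivanov and E.~Koshkin, ``Discrete-time optimal pursuit in reach-avoid games,'' arXiv:2612.07371, 2026.

\bibitem{Garcia20}
E.~Garcia, D.~W. Casbeer, and M.~Pachter, ``The Barrier surface in the cooperative football differential game,'' arXiv preprint, June 2020.

\bibitem{Oyler16}
D.~W. Oyler, P.~T. Kabamba, and A.~R. Girard, ``Pursuit--evasion games in the presence of obstacles,'' \emph{Automatica}, vol.~65, pp. 1--11, 2016.

\bibitem{Zhou12}
Z.~Zhou, R.~Takei, H.~Huang, and C.~J. Tomlin, ``A general, open-loop formulation for reach-avoid games,'' in \emph{IEEE Conference on Decision and Control}, 2012.

\bibitem{Huang25}
W.~Huang, L.~Liang, N.~Xu, and F.~Deng, ``Dominance regions of pursuit-evasion games in non-anticipative information patterns,'' arXiv:2502.02932, 2025.

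\bibitem{Yan24}
R.~Yan, S.~Mi, X.~Duan, J.~Chen, and X.~Ji, ``Pursuit winning strategies for reach-avoid games with polygonal obstacles,'' arXiv:2403.06202, 2024.

\bibitem{Chen17}
M.~Chen, Z.~Zhou, and C.~J. Tomlin, ``Multiplayer reach-avoid games via pairwise outcomes,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~3, pp. 1451--1457, 2017.

\bibitem{Aigner84}
M.~Aigner and M.~Fromme, ``A game of cops and robbers,'' \emph{Discrete Applied Mathematics}, vol.~8, pp. 1--12, 1984.

\bibitem{Alexander09}
S.~Alexander, R.~Bishop, and R.~Ghrist, ``Total curvature and simple pursuit on domains of curvature bounded above,'' arXiv:0909.4113, 2009.

\bibitem{Fan72}
K.~Fan, ``A minimax inequality and applications,'' in \emph{Inequalities III}. New York: Academic Press, 1972, pp. 103--113.

\bibitem{Krasovskii88}
N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}. New York: Springer, 1988.

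\bibitem{Lee84}
D.~T. Lee and F.~P. Preparata, ``Euclidean shortest paths in the presence of rectilinear barriers,'' \emph{Networks}, vol.~14, pp. 393--410, 1984.

\bibitem{Hershberger94}
J.~Hershberger and J.~Snoeyink, ``Computing minimum length paths of a given homotopy class,'' \emph{Computational Geometry}, vol.~4, pp. 63--97, 1994.

\bibitem{Alexander93}
S.~B. Alexander, I.~D. Berg, and R.~L. Bishop, ``Geometric curvature bounds in Riemannian manifolds with boundary,'' \emph{Transactions of the American Mathematical Society}, vol.~339, pp. 703--716, 1993.

\bibitem{Helly26}
``Helly numbers of reach-avoid games,'' arXiv:2612.25999, 2026.

\bibitem{Guibas87}
L.~Guibas, J.~Hershberger, D.~Leven, M.~Sharir, and R.~E. Tarjan, ``Linear-time algorithms for visibility and shortest path problems inside triangulated simple polygons,'' \emph{Algorithmica}, vol.~2, pp. 209--233, 1987.

\bibitem{Ghosh07}
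S.~K. Ghosh, \emph{Visibility Algorithms in the Plane}. Cambridge University Press, 2007.

\end{thebibliography}

\end{document}
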